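\documentclass[]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sharp posterior contraction rates for Bayesian nonparametric location-scale-shape mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dirichlet process mixtures with component-specific scales are a standard tool for density estimation, but their published contraction rates under conjugate priors miss the minimax rate by a power of the sample size. For the location-scale-shape mixture of skew-normals of Canale and Scarpa, only consistency has been shown. We determine the worst-case contraction rate of this model over $\beta$-smooth densities, up to logarithmic factors, in every dimension $d$. If the prior on the shape has tails $\exp(-c|\lambda|^r)$, with $r=0$ standing for polynomial tails, the rate is
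\[
n^{-\beta/(2\beta+d+\gamma)},\qquad \gamma=\max\Big\{\frac{2r}{2+r},\;2-\frac{4\beta}{d+1}\Big\}.
\]
The upper and the lower bound both hold almost surely. For the original univariate prior the rate is $n^{-\beta/\max(3,2\beta+2)}$. It is always faster than the rate $n^{-\beta/(2\beta+d+2)}$ known for Gaussian kernels with inverse-Wishart scales. With a Student $t$ prior on the shape, the posterior adapts to the minimax rate, up to logarithms, exactly when $\beta\ge (d+1)/2$.
\end{abstract}

{\center \textbf{Keywords: }}
adaptive estimation; Dirichlet process; lower bounds; posterior contraction rate; skew-normal distribution

\section{Introduction}

A Dirichlet process mixture (DPM) describes an unknown density on $\R^d$ as
\begin{equation}
f(y)=\sum_{h=1}^\infty \pi_h K_{\theta_h}(y),\qquad \theta_h\stackrel{iid}{\sim}P_0,\qquad
\pi_h=V_h\prod_{l<h}(1-V_l),\qquad V_h\stackrel{iid}{\sim}\text{Be}(1,\alpha),
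\label{eq:dpm}
\end{equation}
where $K_\theta$ is a parametric kernel and $P_0$ is the base measure \citep{ferg,lo,seth}. With a Gaussian kernel, each component is usually given its own location and scale, drawn from a conjugate base measure \citep{ew}. Conditions for the posterior consistency of Gaussian mixtures were given by \citet{ggr} and \citet{tokdar}, and were recently relaxed for location mixtures by \citet{bw}.

A finer question is how fast the posterior contracts around the density $f_0$ that generates the data \citep{ggv}. For $\beta$-smooth densities the minimax rate is $n^{-\beta/(2\beta+d)}$. Gaussian mixtures whose components share a single scale attain it, up to logarithms and without knowledge of $\beta$ \citep{krv,stg}.

Less is available when the scales are component-specific. \citet{cdb} obtain $n^{-\beta/(2\beta+d+2)}$ for inverse-Wishart scales, and $n^{-\beta/(2\beta+d+1)}$ for a non-conjugate alternative. The loss arises because the approximating mixture has many narrow components, and the base measure penalizes each one separately. \citet{nr} meet the same obstacle in regression and point out the absence of lower bounds. They avoid it by making the distribution of the scales itself random.

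\citet{cs} replace the Gaussian kernel with the skew-normal kernel of \citet{azz} and mix over location, scale and shape, in order to describe asymmetric clusters. Their main result, Theorem 2, states that for $d=1$ the posterior is almost surely $L_1$ consistent under a normal-inverse-gamma prior on location and scale and a normal prior on the shape. It gives no rate, and we know of no later rate for this model.

Here we find the rate, with a matching lower bound, for that prior, for its multivariate version, and for a range of priors on the shape. We add smoothness and tail conditions on $f_0$ of the kind used by \citet{krv}. The shape parameter turns out to enter the exponent. A very skewed kernel can be wide and still have one sharp edge, so it resolves fine detail without incurring the penalty on small scales. If the prior on the shape has polynomial tails and $\beta\ge(d+1)/2$, this removes the polynomial loss altogether, with a fixed base measure and conjugate scales.

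Section 2 defines the kernel and the prior. Section 3 gives the prior mass bound, the entropy bounds and the main theorem. Section 4 is a short discussion, and the longer proofs are in the Appendix.

\section{Models}

\subsection{The skew-normal distribution}

Write $\phi$ for the standard normal density in any dimension, $\phi_s$ for the density of $N(0,s^2I)$, and $\Phi$ for the univariate standard normal distribution function. Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the operator norm. For $\theta=(\xi,\Omega,\lambda)$, with $\xi,\lambda\in\R^d$ and $\Omega$ positive definite, the skew-normal density is
\begin{equation}
K_\theta(x)=2\det(\Omega)^{-1/2}\phi(z)\,\Phi(\lambda^Tz),\qquad z=\Omega^{-1/2}(x-\xi).
\label{eq:sn}
\end{equation}
This is the family of \citet{adv}, parametrized through the symmetric square root of $\Omega$. For $d=1$ and $\Omega=\omega^2$ it is the usual $SN(\xi,\omega,\lambda)$ density.

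Let $Z\sim N(0,1)$ and $V\sim N(0,I)$ be independent, and put $\delta=\lambda/(1+|\lambda|^2)^{1/2}$. Then $K_\theta$ is the density of
\begin{equation}
\xi+\Omega^{1/2}\{\delta|Z|+(I-\delta\delta^T)^{1/2}V\}.
\label{eq:stoch}
\end{equation}
The Gaussian term has covariance at least $\varrho(\theta)^2I$, where
\[
\varrho(\theta)=\{\|\Omega^{-1}\|(1+|\lambda|^2)\}^{-1/2}.
\]
We call $\varrho(\theta)$ the resolution of the kernel. We also use the reflection identity
\begin{equation}
K_{(\xi,\Omega,\lambda)}+K_{(\xi,\Omega,-\lambda)}=2K_{(\xi,\Omega,0)}.
\label{eq:reflect}
\end{equation}

\subsection{Mixtures of skew-normals}

Let $\Pi$ be the prior \eqref{eq:dpm} with kernel \eqref{eq:sn} and base measure
\begin{equation}
P_0(\xi,\Omega,\lambda)=N(\xi;\xi_0,\kappa\Omega)\times\text{Wishart}(\Omega^{-1};\nu_0,\Psi_0)\times q(\lambda),
\label{eq:base}
\end{equation}
where $\kappa>0$, $\nu_0>d-1$ and $\Psi_0$ is positive definite. The precision $\alpha>0$ is either fixed, or random, independent of the atoms, and such that $E e^{c\alpha}<\infty$ for some $c>0$. Gamma hyperpriors are therefore allowed.

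We say that the density $q$ has tail index $r>0$ if, for some positive constants $c_i$,
\[
c_1\exp(-c_2|\lambda|^r)\le q(\lambda)\le c_3\exp(-c_4|\lambda|^r).
\]
We say that it has tail index $r=0$ if
\[
q(\lambda)\ge c_1(1+|\lambda|)^{-c_2}\qquad\text{and}\qquad\int|\lambda|^{c_3}q(\lambda)\d\lambda<\infty .
\]
The prior of \citet{cs} has $d=1$ and normal $q$, so $r=2$. Laplace priors have $r=1$, and Student $t$ priors have $r=0$. A uniform prior on $\delta$ in \eqref{eq:stoch} gives $q(\lambda)\propto(1+|\lambda|^2)^{-(d+2)/2}$, which also has $r=0$. See \citet{dlr} for default priors on the shape in parametric models.

\section{Large support and posterior contraction}

We first define the class of true densities. For $\beta>0$ let $m=\lceil\beta\rceil-1$, and for a convex set $D$ let
\[
\|g\|_{\beta,D}=\max_{|k|\le m}\sup_D|\partial^kg|+\max_{|k|=m}\sup_{x\ne x'\in D}\frac{|\partial^kg(x)-\partial^kg(x')|}{|x-x'|^{\beta-m}},
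\]
where $|k|$ is the order of the multi-index $k$. For $B\ge1$, let $\mathcal D(\beta,B)$ be the set of positive densities such that, for all $y\in\R^d$,
\begin{equation}
\|\log f_0\|_{\beta,\{x:|x-y|\le1\}}\le B(1+|y|)^B,\qquad f_0(y)\le B\exp(-|y|^{1/B}).
\label{eq:class}
\end{equation}
The usual minimax lower bound $n^{-\beta/(2\beta+d)}$ is proved by perturbing a fixed density on a cube, so it applies to this class when $B$ is large.

The data $y_1,y_2,\dots$ are iid from $f_0$. We write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$, so that $d_H^2(f,g)\le\|f-g\|_1\le2d_H(f,g)$ for densities. Throughout, $q$ has tail index $r\ge0$ and
\begin{equation}
\gamma=\max\Big\{\frac{2r}{2+r},\,2-\frac{4\beta}{d+1}\Big\},\qquad
\sigma_n=n^{-1/(2\beta+d+\gamma)},\qquad \epsilon_n=\sigma_n^\beta,\qquad L=\log n .
\label{eq:rate}
\end{equation}
Thus $0\le\gamma<2$ and $n\epsilon_n^2=\sigma_n^{-d-\gamma}$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $d$, $\beta$, $B$ and the prior. Inequalities involving $n$ are meant for all large $n$.

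The first theorem quantifies the prior mass of Kullback-Leibler neighborhoods. It is proved in the Appendix.

\begin{theorem}
\label{theo:support}
There is $t_0>0$, depending only on $d$, $\beta$, $B$ and the prior, such that with $\bar\epsilon_n=L^{t_0}\epsilon_n$ every $f_0\in\mathcal D(\beta,B)$ satisfies
\[
\Pi\Big(f:\int f_0\log\frac{f_0}{f}\le\bar\epsilon_n^2,\ \int f_0\log^2\frac{f_0}{f}\le\bar\epsilon_n^2\Big)\ge e^{-n\bar\epsilon_n^2}.
\]
Moreover, a.s.\ $P_{f_0}$, for all large $n$,
\begin{equation}
D_n:=\int\prod_{i=1}^n\frac{f(y_i)}{f_0(y_i)}\d\Pi\ge e^{-4n\bar\epsilon_n^2}.
\label{eq:evidence}
\end{equation}
\end{theorem}

Informally, the two terms in $\gamma$ arise as follows. An error $\sigma^\beta$ calls for about $\sigma^{-d}$ kernels of resolution $\sigma$. A kernel of scale $\omega$ and shape $|\lambda|=\omega/\sigma$ has this resolution, and its negative log prior density is of order $\omega^{-2}+|\lambda|^r$. Minimizing over $\omega$ gives $\sigma^{-2r/(2+r)}$. However, a wide kernel has a low edge, and the weights must sum to one. This restricts the useful shapes to $|\lambda|\le\sigma^{-2\beta/(d+1)}$ and produces the second term.

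The following standard consequence shows that very small prior sets can be discarded.

\begin{corollary}
\label{cor:remain}
If $f_0\in\mathcal D(\beta,B)$ and the events $A_n$ satisfy $\Pi(A_n)\le e^{-5n\bar\epsilon_n^2}$, then $\Pi(A_n\mid y_1,\dots,y_n)\to0$ a.s.\ $P_{f_0}$.
\end{corollary}

\begin{proof}
The variable $D_n\Pi(A_n\mid y_1,\dots,y_n)$ has expectation $\Pi(A_n)$. By Markov's inequality and the Borel-Cantelli lemma it is eventually at most $n^2\Pi(A_n)$. Now use \eqref{eq:evidence}.
\end{proof}

We next build a sieve by truncating the stick-breaking series, as in \citet{pdt}, \citet{stg} and \citet{cs}. Those sieves restrict each atom separately. Ours bounds a total over the atoms, which is what makes a lower bound possible. Put
\[
T(\theta)=e+|\xi|+\|\Omega\|+\|\Omega^{-1}\|+|\lambda|,\qquad
\Gamma(\theta)=\|\Omega^{-1}\|+|\lambda|^r+\log T(\theta),
\]
with $|\lambda|^0=1$. For $N=\lceil L^2n\bar\epsilon_n^2\rceil$ and a constant $C_0$, define the event
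\begin{equation}
E_n=\Big\{\sum_{h>N}\pi_h\le\frac1n,\quad\sum_{h\le N}\Gamma(\theta_h)\le C_0N\Big\}.
\label{eq:sieve}
\end{equation}
Let $\mathcal F_n$ be the set of mixtures whose weights and atoms satisfy \eqref{eq:sieve}. Write $J(\eta,\mathcal F)$ for the logarithm of the least number of closed $L_1(\R^d)$ balls of radius $\eta$ that cover $\mathcal F$. Write $J_U(\eta,\mathcal F)$ for the same quantity in $L_1(U)$, where $U=[0,1]^d$.

\begin{lemma}
\label{lem:entropy}
For a sufficiently large $C_0$ the following hold.
\begin{itemize}
\item[(i)] $\Pi(E_n^c)\le e^{-5n\bar\epsilon_n^2}$.
\item[(ii)] $J(3/n,\mathcal F_n)\le CNL$.
\item[(iii)] There is a constant $\vartheta\in[0,d/\beta)$ such that $J_U(\zeta\epsilon_n,\mathcal F_n)\le L^C\sigma_n^{-d}\zeta^{-\vartheta}$ for all $\zeta\in[n^{-1/2},1]$.
\end{itemize}
\end{lemma}

The entropy of a H\"older ball at radius $\zeta\epsilon_n$ is of order $\sigma_n^{-d}\zeta^{-d/\beta}$. Part (iii) therefore says that the sieve is too small to approximate every smooth density much better than $\epsilon_n$. The next lemma lets us find a single density at which this happens for all large $n$.

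\begin{lemma}
\label{lem:spread}
For every $\beta>0$ there are $B$ and a probability measure $\mu$ on $\mathcal D(\beta,B)$ such that, for all small $\eta$,
\[
\sup_{g\in L_1(U)}\mu\{f:\|f-g\|_{L_1(U)}\le\eta\}\le\exp\big[-\eta^{-d/\beta}\{\log(1/\eta)\}^{-C}\big].
\]
\end{lemma}

We can now state the main result.

\begin{theorem}
\label{theo:main}
Let $d\ge1$ and $\beta>0$. Let $\Pi$ be the prior given by \eqref{eq:dpm}, \eqref{eq:sn} and \eqref{eq:base}, where $q$ has tail index $r\ge0$, and let $\epsilon_n=n^{-\beta/(2\beta+d+\gamma)}$ with $\gamma$ as in \eqref{eq:rate}.
\begin{itemize}
\item[(i)] For every $B$ there is $t>0$ such that, for every $f_0\in\mathcal D(\beta,B)$,
\[
\Pi\big(f:d_H(f,f_0)>(\log n)^t\epsilon_n\mid y_1,\dots,y_n\big)\to0\qquad\text{a.s. }P_{f_0}.
\]
\item[(ii)] There are $B$, $t>0$ and a fixed $f_0\in\mathcal D(\beta,B)$ such that
\[
\Pi\big(f:\|f-f_0\|_1\le(\log n)^{-t}\epsilon_n\mid y_1,\dots,y_n\big)\to0\qquad\text{a.s. }P_{f_0}.
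\]
\end{itemize}
Hence $\epsilon_n$ is the worst-case rate, up to logarithmic factors, in both the Hellinger and the $L_1$ distance.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:entropy}(i) and Corollary~\ref{cor:remain}, the posterior probability of $E_n$ tends to one almost surely under every $f_0\in\mathcal D(\beta,B)$.

(i) We use the testing argument of \citet{ggv}. Let $\eta_n=L^{t_0+2}\epsilon_n$, so that $NL=o(n\eta_n^2)$, and let $\mathcal A_n=\{f\in\mathcal F_n:d_H(f,f_0)>\eta_n\}$. By Lemma~\ref{lem:entropy}(ii), $\mathcal A_n$ is covered by $e^{CNL}$ Hellinger balls of radius $(6/n)^{1/2}\le\eta_n/2$ with centers in $\mathcal A_n$.

By the Le Cam-Birg\'e theorem \citep[Appendix D]{gvbook}, for each density $g$ there is a test of $f_0$ against $\{f:d_H(f,g)\le d_H(f_0,g)/2\}$ whose two error probabilities are at most $\exp\{-cnd_H^2(f_0,g)\}$, with $c$ universal. Let $\tau_n$ be the maximum of these tests over the centers. Then
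\[
E_{f_0}\tau_n\le e^{CNL-cn\eta_n^2},\qquad
E_{f_0}\Big[(1-\tau_n)\int_{E_n\cap\{d_H(f,f_0)>\eta_n\}}\prod_{i=1}^n\frac{f(y_i)}{f_0(y_i)}\d\Pi\Big]\le e^{-cn\eta_n^2}.
\]
By Markov's inequality and the Borel-Cantelli lemma, almost surely $\tau_n\to0$ and the term in brackets is eventually at most $n^2e^{-cn\eta_n^2}$. Since $\bar\epsilon_n=o(\eta_n)$, the claim follows from \eqref{eq:evidence}.

(ii) Take $B$ and $\mu$ from Lemma~\ref{lem:spread}. The sieve depends on $B$ but not on the particular $f_0$. Let now $\eta_n=L^{-t}\epsilon_n$. A density within $L_1$ distance $\eta_n$ of a member of $\mathcal F_n$ is within $L_1(U)$ distance $2\eta_n$ of a center of the covering in Lemma~\ref{lem:entropy}(iii). The union of these balls has $\mu$-probability at most
\[
\exp\big\{\sigma_n^{-d}\big(L^{C+t\vartheta}-L^{td/\beta-C}\big)\big\},
\]
with $C$ independent of $t$. Since $\vartheta<d/\beta$, this is summable in $n$ once $t$ is large. Hence, for $\mu$-almost every $f_0$, the set $\{f:\|f-f_0\|_1\le\eta_n\}$ is disjoint from $\mathcal F_n$ for all large $n$. Its posterior probability is then at most that of $E_n^c$.
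\end{proof}

The prior does not involve $\beta$, so these rates are adaptive. Substituting $d=1$, $r=2$, and then $r=0$, in \eqref{eq:rate} gives the two cases of most interest.

\begin{corollary}
Up to logarithmic factors:
\begin{itemize}
\item[(i)] The worst-case rate for the prior of \citet{cs} is $n^{-\beta/3}$ if $\beta\le1/2$, and $n^{-\beta/(2\beta+2)}$ if $\beta\ge1/2$.
\item[(ii)] With a Student $t$ prior on the shape, the worst-case rate is the minimax rate $n^{-\beta/(2\beta+d)}$ if and only if $\beta\ge(d+1)/2$.
\end{itemize}
\end{corollary}

\section{Discussion}

The tail of the prior on the shape determines the exponent of the contraction rate. A normal prior, like every prior with $r>0$, loses a power of $n$ at every smoothness. A Student $t$ prior loses at most logarithms once $\beta\ge(d+1)/2$. The change is easy to implement. Given one latent variance per component, a Student $t$ prior is normal, so the conditional structure used by the Gibbs sampler of \citet{cs} is preserved.

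We have not tried to find the exact powers of $\log n$. The lower bound concerns the posterior distribution at the least favorable densities. It does not exclude faster rates at particular densities or for the posterior mean. Densities with zeros or with polynomial tails fall outside \eqref{eq:class}, and their rates are left open.

\section*{Appendix}

We use $\hat G(t)=\int e^{it^Tz}G(z)\d z$ and the Sobolev norms $\|G\|_{(s)}^2=\int(1+|t|^2)^s|\hat G(t)|^2\d t$, and we set $p=(d+1)/2$. A quantity is \emph{negligible} if it is $O(n^{-M})$ for every $M$. For a finite positive measure $P$ write $f_P=\int K_\theta\d P(\theta)$. For $F\in L_1(\R^d)$ and a set $\Theta$ of parameters, let
\[
\dist(F,\Theta)=\inf\{\|F-f_P\|_1:\ P\text{ a finite positive measure on }\Theta\}.
\]
This is the distance to a convex cone, so it is continuous and sublinear in $F$. For integrals of $L_1$-valued functions, Jensen's inequality therefore gives
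\begin{equation}
\dist\Big(\int F_u\d u,\Theta\Big)\le\int\dist(F_u,\Theta)\d u .
\label{eq:jensen}
\end{equation}

\begin{proof}[Proof of Theorem 1]
The proof uses Lemmas~\ref{lem:positive} and~\ref{lem:kernel}, which follow it. Write $\sigma=\sigma_n$ and set
\[
A=L^{2B},\qquad R=L,\qquad \omega=L^{-b}\sigma^{\gamma/2},\qquad\Lambda=\sigma^{\gamma/2-1}.
\]
The constant $b$ is fixed at the end of Step 1, and until then $C$ does not depend on it. Since $\gamma<2$, $\Lambda$ is a positive power of $n$. The two terms in the definition of $\gamma$ give
\begin{equation}
\Lambda^r\le\sigma^{-\gamma},\qquad\sigma^\beta\Lambda^p\le1 .
\label{eq:two}
\end{equation}
By \eqref{eq:class}, $\int_{|y|>A-1}(1+|y|^4)f_0(y)\d y$ is negligible.

\medskip\noindent\emph{Step 1: local approximation.}
For $|y|\le A$ and $|z|\le2R$, let
\[
g_y(z)=\frac{f_0(y+\omega z)}{f_0(y)}-1 .
\]
If $b$ is large, then $2R\omega\le1$, and \eqref{eq:class} gives $|\log f_0(x)-\log f_0(y)|\le1$ for $|x-y|\le2R\omega$. By the chain rule, $f_0/f_0(y)$ has $\beta$-H\"older norm at most $L^C$ on this ball.

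Write $g_y=g_y^{(1)}+g_y^{(2)}$, where $g_y^{(1)}$ is the Taylor polynomial of degree $m$ at zero. It has no constant term, so its coefficients are bounded by $L^C\omega$. The derivatives of $g_y^{(2)}$ up to order $m$ vanish at zero, and those of order $m$ have $(\beta-m)$-H\"older constant at most $L^C\omega^\beta$.

Fix a smooth function $\chi_1$ equal to one on $\{|z|\le1\}$ and to zero on $\{|z|\ge3/2\}$, and let $\chi(z)=\chi_1(z/R)$. Then, for each $M$,
\[
\|\chi g_y^{(1)}\|_{(M)}\le C_ML^C\omega,\qquad\|\chi g_y^{(2)}\|_{\beta,\R^d}\le L^C\omega^\beta .
\]
Put $e_y=\chi g_y^{(2)}$, whose support has volume at most $L^C$. The difference between $\partial_i^me_y$ and its translate by $1/s$ in the $i$th coordinate has $L_2$ norm at most $L^C\omega^\beta s^{m-\beta}$. On $\{s\le|t_i|\le2s\}$ we have $|e^{\mathrm it_i/s}-1|\ge2\sin(1/2)$. By Plancherel's identity, the integral of $|\hat e_y|^2$ over that set is at most $L^C\omega^{2\beta}s^{-2\beta}$. Summing over dyadic ranges and coordinates,
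\begin{equation}
\int_{|t|>s}|\hat e_y(t)|^2\d t\le L^C\omega^{2\beta}s^{-2\beta},\qquad s>0 .
\label{eq:decay}
\end{equation}

Let $G_y$ be the real function whose Fourier transform is that of $\chi g_y$ restricted to $\{|t|\le\Lambda\}$. It depends continuously on $y$ in $L_2$. Taking $M$ large and using \eqref{eq:decay},
\begin{equation}
\|G_y-\chi g_y\|_2\le L^C\{C_M\Lambda^{-M}+(\omega/\Lambda)^\beta\}\le L^C\sigma^\beta .
\label{eq:l2}
\end{equation}
Now apply \eqref{eq:decay} to the at most $CL$ dyadic shells that cover $\{1\le|t|\le\Lambda\}$, and use the second part of \eqref{eq:two}. This gives
\[
\|G_y\|_{(p)}\le L^C\{\omega+\omega^\beta\Lambda^{\max(p-\beta,0)}\}\le L^{C-b\min(\beta,1)} .
\]
We fix $b$ so that the right side is at most $c_0R^{-2}$, with $c_0$ as in Lemma~\ref{lem:positive}.

\medskip\noindent\emph{Step 2: a mixture close to $f_0$.}
Let
\begin{gather*}
\Theta_n=\{\theta:|\xi|\le A+1,\ c_0R^{-2}\omega^2I\le\Omega\le I,\ |\lambda|\le\Lambda\},\\
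F(x)=\int_{|y|\le A}f_0(y)\,\phi_\omega(x-y)\Big\{1+G_y\Big(\frac{x-y}\omega\Big)\Big\}\d y .
\end{gather*}
The map $z\mapsto y+\omega z$ sends the skew-normal law with parameter $(\xi,\Omega,\lambda)$ to the one with parameter $(y+\omega\xi,\omega^2\Omega,\lambda)$. So Lemma~\ref{lem:positive} and \eqref{eq:jensen} show that $\dist(F,\Theta_n)$ is negligible.

Let $Y_x=\{y:|y|\le A,\ |x-y|\le R\omega\}$. Since $\|G_y\|_2\le1$, restricting the integral that defines $F(x)$ to $Y_x$ changes $F$ negligibly in $L_1$. By the definition of $g_y$, the restricted integral equals
\[
f_0(x)\int_{Y_x}\phi_\omega(x-y)\d y+\Delta(x),\qquad
\Delta(x)=\int_{Y_x}f_0(y)\phi_\omega(x-y)(G_y-g_y)\Big(\frac{x-y}\omega\Big)\d y .
\]
The first term differs negligibly from $f_0$ in $L_1$. On $Y_x$ we have $f_0(y)\le ef_0(x)$. The Cauchy-Schwarz inequality and \eqref{eq:l2} then give
\[
\int\frac{\Delta^2}{f_0}\le e\int_{|y|\le A}f_0(y)\int_{|z|\le R}\phi(z)\{G_y(z)-g_y(z)\}^2\d z\d y\le L^C\sigma^{2\beta}.
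\]
Thus there is a finite positive measure $P$ on $\Theta_n$ with $f_P=f_0+\Delta+\Delta'$, where $\|\Delta'\|_1$ is negligible. Comparing both $f_P$ and $f_0$ with $\max(f_0+\Delta,0)$, we get
\[
(\sqrt{f_P}-\sqrt{f_0})^2\le2|\Delta'|+2\Delta^2/f_0 .
\]
Hence $d_H(f_P,f_0)\le L^C\epsilon_n$. Normalizing $P$ at most doubles this distance, so we may take $P$ to be a probability measure.

\medskip\noindent\emph{Step 3: discretization.}
This step is a variant of the moment matching of \citet{gv01}. On $\Theta_n$ we have $\varrho(\theta)\ge L^{-C}\sigma\ge1/n$. Apply Lemma~\ref{lem:kernel}(c) on the cube $[-3A,3A]^d$. By Carath\'eodory's theorem there is a probability measure $P^*$ on the compact set $\Theta_n$, with at most $L^C\sigma^{-d}$ atoms, such that $\int v_\theta\d P^*=\int v_\theta\d P$. Then $|f_P-f_{P^*}|\le2n^{-2}$ on the cube. Both densities have negligible mass outside it, because $K_\theta\le2K_{(\xi,\Omega,0)}$ and $\Omega\le I$. Therefore $\|f_P-f_{P^*}\|_1\le1/n$.

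\medskip\noindent\emph{Step 4: prior mass.}
Give weight $\pi_1^*=1/n$ to $\theta_1^*=(0,I,0)$ and distribute the remaining weight according to $P^*$. We obtain atoms $\theta_h^*$ with positive weights $\pi_h^*$ and stick-breaking ratios $V_h^*\in[0,1]$, for $h\le N^*$, where $N^*\le L^C\sigma^{-d}\le n$. With the distance of Lemma~\ref{lem:kernel}(a), define
\[
\mathcal W=\{|V_h-V_h^*|\le n^{-3}\text{ and }|\theta_h-\theta_h^*|\le n^{-C_1}\text{ for all }h\le N^*\}.
\]
On $\mathcal W$ we have $|\pi_h-\pi_h^*|\le hn^{-3}$. Hence $\sum_{h\le N^*}|\pi_h-\pi_h^*|\le1/n$ and $\sum_{h>N^*}\pi_h\le1/n$. For a large constant $C_1$, Lemma~\ref{lem:kernel}(a) then gives $\|f-f_{P^*}\|_1\le C/n$. Also $f(x)\ge\pi_1K_{\theta_1}(x)\ge(2n)^{-1}e^{-C(1+|x|^2)}$. So on $\mathcal W$,
\begin{equation}
d_H(f,f_0)\le L^C\epsilon_n,\qquad\log\{f_0(x)/f(x)\}\le C(L+|x|^2).
\label{eq:onW}
\end{equation}

Restrict $\alpha$ to a compact subset of $(0,\infty)$ of positive prior probability. Each condition on $V_h$ then has conditional probability at least $n^{-C}$. Each condition on $\theta_h$ defines a set of volume at least $n^{-C}$ in the coordinates $(\xi,\Omega^{-1},\lambda)$. On that set,
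\[
|\xi|\le L^C,\qquad I/2\le\Omega^{-1}\le L^C\sigma^{-\gamma}I,\qquad|\lambda|\le\Lambda+1 .
\]
By \eqref{eq:base} and the first part of \eqref{eq:two}, the density of $P_0$ there is at least $\exp(-L^C\sigma^{-\gamma})$. Consequently
\begin{equation}
\Pi(\mathcal W)\ge\exp(-L^CN^*\sigma^{-\gamma})\ge\exp(-L^Cn\epsilon_n^2).
\label{eq:massW}
\end{equation}

\medskip\noindent\emph{Step 5: divergences and marginal likelihood.}
On $\mathcal W$ let $u=\log(f_0/f)$, and let $M_n=C(L+A^2)\ge1$ with $C$ as in \eqref{eq:onW}. Where $u\le M_n$, both $u^2$ and $u+e^{-u}-1$ are at most $CM_n^2(1-e^{-u/2})^2$. Where $u>M_n$, we have $|x|>A$ and both are at most $C(L+|x|^2)^2$. Since $\int f_0(e^{-u}-1)=0$ and $\int f_0(1-e^{-u/2})^2=d_H^2(f,f_0)$, it follows that
\[
\int f_0u\le L^C\epsilon_n^2,\qquad\int f_0u^2\le L^C\epsilon_n^2 .
\]
Choose $2t_0$ larger than the exponents $C$ here and in \eqref{eq:massW}. This proves the first assertion.

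Let $\bar u(x)$ be the mean of $u(x)$ under $\Pi(\cdot\mid\mathcal W)$. Jensen's inequality gives $\log D_n\ge-n\bar\epsilon_n^2-\sum_{i\le n}\bar u(y_i)$. The variables $X_i=\min\{\bar u(y_i),M_n\}$ have mean and second moment at most $\bar\epsilon_n^2$. As $e^x\le1+x+x^2$ for $x\le1$, we get $Ee^{X_i/M_n}\le\exp(2\bar\epsilon_n^2/M_n)$. Therefore
\[
P_{f_0}\Big(\sum_{i\le n}\bar u(y_i)>3n\bar\epsilon_n^2\Big)\le e^{-n\bar\epsilon_n^2/M_n}+nP_{f_0}(|y_1|>A).
\]
The right side is summable in $n$, which proves \eqref{eq:evidence}.
\end{proof}

The next lemma is where skewness is used. It represents a high-frequency perturbation of the normal density as a \emph{positive} mixture of wide kernels. Its reduction to one dimension uses the Radon inversion estimate by which \citet{msx} embed the Sobolev space of order $(d+1)/2$ in the variation space of shallow threshold networks.

\begin{lemma}
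\label{lem:positive}
There are $c_0\in(0,1)$ and $C$, depending only on $d$, with the following property. Let $R\ge2$ and $\Lambda\ge2R$. Let $G\in L_2(\R^d)$ be real, with $\hat G=0$ outside $\{|t|\le\Lambda\}$ and $\|G\|_{(p)}\le c_0R^{-2}$. Then
\[
\dist\big(\phi\cdot(1+G),\ \{\theta:|\xi|\le R,\ c_0R^{-2}I\le\Omega\le I,\ |\lambda|\le\Lambda\}\big)\le Ce^{-R^2/2}.
\]
\end{lemma}

\begin{proof}
\emph{A signed representation for $d=1$.}
Here $p=1$. Let $f_H=2\phi\I_{(0,\infty)}$ be the half-normal density. Its Fourier transform is entire and has real part $e^{-t^2/2}>0$ on the real line. Two integrations by parts give $-it\hat f_H(t)=2\phi(0)+O(1/|t|)$, uniformly for $|\operatorname{Im}t|\le1$. By compactness there is $\eta\in(0,1/2]$ such that
\begin{equation}
|\hat f_H(t)|\ge c/(1+|t|)\qquad\text{for }|\operatorname{Im}t|\le\eta .
\label{eq:strip}
\end{equation}

Put $\tau=\eta/R$ and $v^2=\tau^2+\Lambda^{-2}$, so that $\eta^2R^{-2}\le v^2\le R^{-2}/2$. Let $k_+$ and $k_-$ be the densities of $SN(0,v,\tau\Lambda)$ and $SN(0,v,-\tau\Lambda)$. By \eqref{eq:stoch},
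\[
\hat k_+(t)=\hat f_H(\tau t)\exp\{-t^2/(2\Lambda^2)\}.
\]
Hence $W=\widehat{\phi G}/\hat k_+$ is holomorphic near the strip $|\operatorname{Im}t|\le R$.

Let $t,s$ be real with $|s|\le R$. Since $e^{sz}\phi(z)=e^{s^2/2}\phi(z-s)$,
\[
|\widehat{\phi G}(t-is)|\le e^{s^2/2}\int_{-\Lambda}^{\Lambda}e^{-(t-t')^2/2}|\hat G(t')|\d t'.
\]
For $|t'|\le\Lambda$ we have $t^2/(2\Lambda^2)\le1+(t-t')^2/4$. So \eqref{eq:strip} gives
\[
|\hat k_+(t-is)|^{-1}\le C(1+|t'|)(1+|t-t'|)e^{(t-t')^2/4}.
\]
Thus $|W(\cdot-is)|$ is at most $Ce^{s^2/2}$ times the convolution of $(1+|t|)e^{-t^2/4}$ with $(1+|t|)|\hat G(t)|$. In particular $W$ decays rapidly, uniformly in the strip.

Let $w$ be the real function with $\hat w=W$ on $\R$. Shifting the contour in the inversion formula shows that $e^{sz}w(z)$ has Fourier transform $W(\cdot-is)$. By Plancherel's identity and Young's inequality,
\[
\Big\{\int e^{2sz}w(z)^2\d z\Big\}^{1/2}\le Ce^{s^2/2}\|G\|_{(1)},\qquad|s|\le R .
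\]
We apply the Cauchy-Schwarz inequality to this bound in two ways. We use it with $s=\pm R$ on the two tails. We also use it on at most $2R$ intervals $\{|z-s|\le1\}$ covering $[-R,R]$, on each of which $z^2/2\le sz-s^2/2+1/2$. The results are
\begin{equation}
\int_{|z|>R}|w|\le Ce^{-R^2/2},\qquad\int_{-R}^Re^{z^2/2}|w(z)|\d z\le CR\|G\|_{(1)} .
\label{eq:w}
\end{equation}
In particular $w\in L_1$, and $\phi G=k_+*w$.

\emph{Removing the negative weights.}
Let $w_+$ and $w_-$ be the positive and negative parts of $w\I_{[-R,R]}$. Put $v_1^2=v^2/2$, $v_2^2=1-v_1^2$, and
\[
\rho=\phi_{v_2}-2\phi_{v_1}*w_- .
\]
By \eqref{eq:reflect}, $k_++k_-=2\phi_v$. Therefore
\begin{equation}
\phi+k_+*(w_+-w_-)=\phi_{v_1}*\rho+k_+*w_++k_-*w_- .
\label{eq:positive}
\end{equation}
For $|z|\le R$, maximizing over $x$ gives
\[
\frac{\phi_{v_1}(x-z)}{\phi_{v_2}(x)}\le\frac{v_2}{v_1}\exp\Big\{\frac{z^2}{2(1-v^2)}\Big\}\le CRe^{z^2/2}.
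\]
With \eqref{eq:w}, this yields $2\phi_{v_1}*w_-\le CR^2\|G\|_{(1)}\phi_{v_2}$. Hence $0\le\rho\le\phi_{v_2}$ if $c_0$ is small.

The left side of \eqref{eq:positive} is within $Ce^{-R^2/2}$ of $\phi\cdot(1+G)$ in $L_1$. Restricting $\rho$ to $[-R,R]$ changes the right side by at most $2e^{-R^2/2}$. What remains is a positive mixture with locations in $[-R,R]$, squared scales $v^2$ or $v^2/2$, and shapes $0$ or $\pm\tau\Lambda$. This proves the lemma for $d=1$, with a constant $c_0\le\eta^2/2$ that we now call $c_*$.

\emph{The case $d>1$.}
Let $\mathrm du$ be the uniform probability measure on the unit sphere. Fourier inversion in polar coordinates gives
\[
G(z)=\int G_u(u^Tz)\d u,\qquad\hat G_u(s)=c_d|s|^{d-1}\hat G(su),\quad s\in\R,
\]
for a constant $c_d$. For almost every $u$, the function $G_u$ is real and $\hat G_u$ vanishes outside $[-\Lambda,\Lambda]$. Moreover,
\[
\int\|G_u\|_{(1)}^2\d u=C\int|t|^{d-1}(1+|t|^2)|\hat G(t)|^2\d t\le C\|G\|_{(p)}^2 .
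\]
If $c_0\le c_*$ is small enough, there is a constant $a\ge1/2$ such that $a_u=a+R^2\|G_u\|_{(1)}/c_*$ integrates to one. Then
\[
\phi(z)\{1+G(z)\}=\int a_u\,\phi(z)\{1+G_u(u^Tz)/a_u\}\d u,
\]
and the univariate result applies to $G_u/a_u$.

The density $\phi(z)$ factorizes along $u$ and its orthogonal complement. The product of an $SN(\xi,s,\lambda)$ density in $u^Tz$ and the standard normal density on the complement is $K_\theta(z)$, with $\theta=(\xi u,\ s^2uu^T+I-uu^T,\ \lambda u)$. An application of \eqref{eq:jensen} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:kernel}
The kernel \eqref{eq:sn} has the following properties.
\begin{itemize}
\item[(a)] Let $|\theta-\theta'|=|\xi-\xi'|+\|\Omega^{-1}-\Omega'^{-1}\|+|\lambda-\lambda'|$. If $T(\theta),T(\theta')\le T$, then $\|K_\theta-K_{\theta'}\|_1\le CT^3|\theta-\theta'|$.
\item[(b)] $J_U(1/n,\{K_\theta:\|\Omega^{-1}\|\le n\})\le CL$.
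\item[(c)] Let $a\ge1$ and $1/n\le s\le1$. There are a linear space $\mathcal V$ of functions on $[-a,a]^d$, of dimension at most $C(aL/s)^d$, and a continuous map $\theta\mapsto v_\theta\in\mathcal V$, such that $|K_\theta-v_\theta|\le n^{-2}$ on $[-a,a]^d$ whenever $\varrho(\theta)\ge s$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use the coordinates $(\xi,M,\lambda)$ with $M=\Omega^{-1/2}$. On the convex set where $T^{-1/2}I\le M\le T^{1/2}I$ and $|\lambda|\le T$, each partial derivative of $K_\theta(x)$ is bounded by $CT^2(1+|z|^2)\phi(z)\det M$. This bound has integral at most $CT^2$. Finally, $\|M-M'\|\le CT^{1/2}\|M^2-M'^2\|$ on that set.

(b) If $\|\Omega^{-1}\|\le n$, then $\|\Omega\|\ge1/n$ and
\[
K_\theta(x)\le2n^{(d-1)/2}\|\Omega\|^{-1/2}\exp\{-|x-\xi|^2/(2\|\Omega\|)\}.
\]
So $K_\theta\le1/n$ on $U$ unless both $\|\Omega\|$ and $|\xi|$ are at most $n^{d+2}$. If $|\lambda|>n^2$, replacing $\lambda$ by $n^2\lambda/|\lambda|$ changes $K_\theta$ in $L_1$ by at most $2E\Phi(-n^2|Z|)\le Cn^{-2}$. It remains to cover the kernels with $T(\theta)\le n^C$ at radius $1/(2n)$. By (a), $n^C$ balls suffice.

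(c) By \eqref{eq:stoch}, $K_\theta$ is the convolution of $\phi_s$ with a probability measure. By Fourier inversion, its $k$th derivative in any unit direction is bounded by $s^{-d-k}E|Z|^k\le s^{-d-k}k!$. Split $[-a,a]^d$ into at most $C(a/s)^d$ cubes of diameter at most $s/2$. On each cube, let $v_\theta$ be the Taylor polynomial of $K_\theta$ of degree $k-1$ at the center. The error is at most $s^{-d}2^{-k}$, which is at most $n^{-2}$ for $k=\lceil(d+2)\log_2n\rceil$.
\end{proof}

\begin{proof}[Proof of Lemma 1]
(i) Given $\alpha$, the variable $-\log\sum_{h>N}\pi_h$ is a sum of $N$ independent exponential variables of rate $\alpha$. So $\sum_{h>N}\pi_h>1/n$ has the same probability as the event that a Poisson variable $X$ of mean $\alpha L$ is at least $N$. Markov's inequality for $(1+c/L)^X$ bounds the unconditional probability by $(1+c/L)^{-N}Ee^{c\alpha}\le Ce^{-cN/(2L)}$.

Under $P_0$, both $\|\Omega^{-1}\|$ and $|\lambda|^r$ have a finite exponential moment. Since $\nu_0>d-1$, $\det\Omega$ has a finite moment of some positive order. The same is then true of $\|\Omega\|\le\|\Omega^{-1}\|^{d-1}\det\Omega$, of $|\xi|$, and of $T(\theta)$. By H\"older's inequality, $Ee^{c\Gamma(\theta)}<\infty$ for some $c>0$. For large $C_0$, Chernoff's bound gives $\Pi\{\sum_{h\le N}\Gamma(\theta_h)>C_0N\}\le e^{-N}$. Since $N/L\ge Ln\bar\epsilon_n^2$, (i) follows.

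\medskip
(ii) Discard the components with $h>N$ and round the other weights down to multiples of $1/(nN)$. The $L_1$ error is at most $2/n$, and there are at most $e^{CNL}$ rounded weight vectors. The positive integers $k_h=\lceil\log T(\theta_h)\rceil$ have sum at most $(C_0+1)N$, so there are at most $2^{(C_0+1)N}$ vectors $(k_h)$. By Lemma~\ref{lem:kernel}(a),
\[
J(1/n,\{K_\theta:T(\theta)\le e^{k_h}\})\le C(L+k_h).
\]
Summing over $h\le N$ proves (ii).

\medskip
(iii) Write $\sigma=\sigma_n$ and $\eta=\zeta\epsilon_n$. Then $n\eta\to\infty$ uniformly in $\zeta$, and $N\sigma^\gamma\le L^C\sigma^{-d}$. We may again discard the components with $h>N$.

In each of the two cases below, at most $CN\sigma^\gamma$ of the remaining components are called exceptional. All of them have $\|\Omega^{-1}\|\le C_0N\le n$. By Lemma~\ref{lem:kernel}(b) and rounding of the weights, the possible sums of exceptional components have $L_1(U)$ entropy at most $L^C\sigma^{-d}$ at radius $2/n$. It therefore suffices to cover the sums of the other components at radius $\eta/2$.

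\smallskip\noindent\emph{Case 1: $\gamma=2r/(2+r)$.}
Call a component exceptional if $\varrho(\theta)<\sigma$. If $r=0$, then $\gamma=0$ and the bound on their number is trivial. If $r>0$, an exceptional component satisfies
\[
\sigma^{-2}<\|\Omega^{-1}\|(1+|\lambda|^2)\le2\Gamma(\theta)^{1+2/r},
\]
so that $\Gamma(\theta)\ge\sigma^{-\gamma}/2$. By \eqref{eq:sieve} there are at most $2C_0N\sigma^\gamma$ of them.

By Lemma~\ref{lem:kernel}(c), the sum of the other components is within $n^{-2}$ of the $L_1(U)$ ball of radius two in a fixed space of dimension at most $L^C\sigma^{-d}$. The volume bound shows that this ball has entropy at most $L^C\sigma^{-d}$ at radius $1/n$. Thus (iii) holds with $\vartheta=0$.

\smallskip\noindent\emph{Case 2: $\gamma=2-4\beta/(d+1)>2r/(2+r)$.}
Here $\beta<(d+1)/2$, so $\vartheta=2d/(d+1)$ is less than $d/\beta$. Let $\omega=1/\lceil\sigma^{-\gamma/2}\rceil$, and call a component exceptional if $\|\Omega^{-1}\|>\omega^{-2}$. There are at most $C_0N\sigma^\gamma$ of them. The sum of the others belongs to the class $\mathcal G$ of mixtures, of total weight at most one, of kernels with $\Omega\ge\omega^2I$. We claim that
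\begin{equation}
J_U(\eta/2,\mathcal G)\le C\omega^{-d}\eta^{-\vartheta}.
\label{eq:wide}
\end{equation}
Since $d\gamma/2+\beta\vartheta=d$, the right side is at most $C\sigma^{-d}\zeta^{-\vartheta}$, which gives (iii).

To prove \eqref{eq:wide} we use Theorem 2.6.9 of \citet{vw}, in the following form. Suppose that a class of functions bounded by one has covering numbers at most $Cx^{-V}$, for $0<x<1$, in $L_2$ of a probability measure. Then its closed convex hull has entropy at most $C'x^{-2V/(V+2)}$.

The volume in $U$ of the symmetric difference of $\{u^Tz\ge b\}$ and $\{u'^Tz\ge b'\}$, for unit vectors $u,u'$, is at most $C(|u-u'|+|b-b'|)$. The indicators of half-spaces and their negatives therefore satisfy the hypothesis with $V=2d$. Their closed convex hull $\mathcal H$ has $L_2(U)$ entropy at most $Cx^{-\vartheta}$ at radius $x$. For $x\ge1$ a single ball covers it.

If $\Omega\ge\omega^2I$, the Gaussian factor in \eqref{eq:sn} is a location mixture of $\phi_\omega$. The factor $\Phi(\lambda^Tz)=\Pr(Z\le\lambda^Tz)$ is a mixture of indicators of half-spaces, among which we count $\emptyset$ and $\R^d$. Hence each $g\in\mathcal G$ has the form
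\[
g(x)=\int\phi_\omega(x-y)\I_S(x)\d Q(y,S),
\]
where $S$ ranges over half-spaces and $Q$ is a positive measure of mass at most two. Cauchy's estimate on the polydisc of radius two gives
\[
\phi(v+z)=\sum_ka_k(v)z^k,\qquad|a_k(v)|\le C_2\,2^{-|k|}e^{-|v|^2/4},
\]
where $k$ ranges over multi-indices.

Split $U$ into $\omega^{-d}$ cubes $x_j+\omega U$. Let $M_j$ be the least positive integer with
\[
M_j\ge C_2\,\omega^{-d}\int e^{-|x_j-y|^2/(4\omega^2)}\d Q(y,S).
\]
The points $x_j/\omega$ lie on the integer lattice, so $\sum_jM_j\le C\omega^{-d}$. There are thus at most $\exp(C\omega^{-d})$ vectors $(M_j)$. For $z\in U$,
\[
g(x_j+\omega z)=M_j\sum_k2^{-|k|}z^kF_{jk}(z),\qquad
F_{jk}(z)=\frac{2^{|k|}}{\omega^dM_j}\int a_k\Big(\frac{x_j-y}\omega\Big)\I_S(x_j+\omega z)\d Q ,
\]
and $F_{jk}\in\mathcal H$ by the choice of $M_j$.

Replace each $F_{jk}$ by a nearest point of a minimal net of $\mathcal H$ of radius $c\eta(3/2)^{|k|}$. The resulting error in $L_1(U)$ is at most
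\[
c\eta\sum_j\omega^dM_j\sum_k(3/4)^{|k|}\le\eta/2
\]
if $c$ is small. The logarithm of the number of approximants is at most
\[
C\omega^{-d}+C\omega^{-d}\eta^{-\vartheta}\sum_k(2/3)^{\vartheta|k|}\le C\omega^{-d}\eta^{-\vartheta}.
\]
This proves \eqref{eq:wide}.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Fix a smooth function $\psi\not\equiv0$ with compact support in $(0,1)^d$ and integral zero. For $j\ge1$, let $I_j$ be the set of $k\in\mathbb Z^d$ such that the cube $2^{-j}(k+U)$ is contained in $\{x\in U:1/(j+1)<x_1<1/j\}$. For large $j$, its cardinality satisfies $\ell_j\ge c2^{jd}j^{-2}$. Let $\mu$ be the law of
\[
f(x)=\phi(x)+a\sum_{j\ge1}\sum_{k\in I_j}s_{jk}\,2^{-j\beta}\psi(2^jx-k),
\]
where the $s_{jk}$ are independent symmetric signs.

The summands have disjoint supports and uniformly bounded $\beta$-H\"older norms. The series and its derivatives up to order $m$ converge uniformly. Any pair of points meets at most two supports, so the H\"older norm of the sum is bounded uniformly in the signs. For small $a>0$, $f$ is a density with $\phi/2\le f\le2\phi$ that equals $\phi$ outside $U$. Hence $f\in\mathcal D(\beta,B)$ for a constant $B$ that does not depend on the signs.

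Fix $g$ and $j$. On each cube of level $j$, the two possible restrictions of $f$ are at $L_1$ distance $2b_j$, where $b_j=a\|\psi\|_12^{-j(\beta+d)}$. So, independently over these cubes and with probability at least $1/2$ for each, the cube contributes at least $b_j$ to $\|f-g\|_{L_1(U)}$. By Hoeffding's inequality,
\[
\mu\{f:\|f-g\|_{L_1(U)}<b_j\ell_j/4\}\le e^{-\ell_j/8}.
\]
Take the largest $j$ with $2^{-j\beta}\ge\eta\log^3(1/\eta)$. For small $\eta$ we have $b_j\ell_j/4\ge c2^{-j\beta}j^{-2}>\eta$ and $\ell_j/8\ge\eta^{-d/\beta}\{\log(1/\eta)\}^{-C}$, which proves the lemma.
\end{proof}

\end{document}
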